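\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Optimal Regret in Scheduling for\\ Information Accuracy and Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ sources that share one channel to a monitoring station. Their delivery probabilities and accuracies are unknown, and the value of the last delivered update decays by a factor $d$ per slot. Gudwani obtained $O(K\log T)$ regret against the best fixed source, with a policy that knows the optimality gap. We determine the optimal regret, both for this benchmark and for the stronger benchmark of the best adaptive schedule. We first characterize when a fixed source is optimal. If none is, the regret against the best fixed source can be made negative and linear in $T$. For each benchmark we then give a policy that knows only $K$ and $d$, attains the minimax rate $\min\{T,\sqrt{KT/(1-d(1-p_{\min}))}\}$ with no logarithmic factor, and, under a uniqueness condition, attains the best possible coefficient of $\ln T$. Here $p_{\min}$ is the smallest delivery probability. We prove the matching lower bounds.
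\end{abstract}

\section{Introduction}
A monitor needs sensor updates that are both recent and correct, and the sensor with the best link need not take the best measurements. Gudwani \cite{gudwani} modeled this conflict as a bandit problem. Source $k$ delivers its update with probability $p_k$, and the update is accurate with probability $q_k$. An accurate update is worth $1$ on arrival and decays by a factor $d$ per slot, while an inaccurate one is worth $0$. Using source $k$ forever earns
\[
\mu_k=\frac{p_kq_k}{1-d(1-p_k)}
\]
per slot. Let $k^*$ maximize $\mu_k$, and write $\mu^*=\mu_{k^*}$, $\Delta_k=\mu^*-\mu_k$, $\Delta=\min_{k\ne k^*}\Delta_k$ and $H=1/(1-d)$.

The main guarantee of \cite[Theorem 2]{gudwani} concerns an explore-then-commit (ETC) policy tuned with $T$, $\Delta$ and $p_{k^*}$. It bounds the regret against $k^*$ by a multiple of $\ln T$, with a coefficient of at least $4K\mu^*H^2/\Delta^2$.

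That policy ignores the value of the update the station currently holds. This value matters, because a delivery can overwrite a good update with a bad one. Taking it into account changes both the optimal schedule and the cost of exploration.

\subsection{Our Contributions}
\begin{enumerate}
\item[--] We characterize the optimal schedule and give a necessary and sufficient condition for a fixed source to be optimal (Theorem~\ref{th:oracle}).
\item[--] We find the minimax regret up to an absolute constant, for every $K$, $T$, $d$ and $p_{\min}$ and for both benchmarks (Theorems~\ref{th:minimax} and~\ref{th:lower}).
\item[--] We show that the same policies attain the optimal coefficient of $\ln T$, which we give explicitly (Theorems~\ref{th:asym} and~\ref{th:lower}). For the benchmark of \cite{gudwani}, either the regret tends to $-\infty$ linearly, or our coefficient is smaller than that of ETC by a factor of at least $8\mu^*/\Delta$.
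\item[--] We give a finite-time bound $O(H\ln T\sum_{k\ne k^*}1/\Delta_k)$ for a simple index policy that does not know the gaps (Theorem~\ref{th:ucb}). It improves on the ETC bound by a factor of order at least $H\mu^*/\Delta$.
\end{enumerate}

\subsection{Related Work}
Learning to schedule for Age-of-Information is studied in \cite{fatale,li,atay} and, for drifting channels, in \cite{wang}. The idea of exploring in states where mistakes are cheap appears in \cite{stahlbuhk,fatale,atay}. It is also known that the best fixed arm is a weak benchmark when arms act on a common state \cite{fiez}.

Optimal logarithmic coefficients originate with Lai and Robbins \cite{lai}. They are known for finite sets of control laws \cite{graves} and for finite ergodic or communicating Markov decision processes (MDPs) \cite{burnetas,boonemaillard,boone}. Our coefficient $c^*$ is of this type, for a model with infinitely many states and stationary rules. Worst-case bounds for general MDPs \cite{jaksch,fruit,zamir} grow with the number of states and carry logarithmic factors. Moreover, not knowing the span of the bias function forces in general a burn-in cost quadratic in the span \cite{zamir}. Our bound adapts to the span without any of these costs.

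We borrow optimistic planning with doubled sample counts from \cite{jaksch}, the shape of our confidence radius from MOSS \cite{audibert}, and capped exploration with a fallback from \cite{jin}. Span truncation is used in \cite{fruit} as an algorithmic step that needs a known bound, whereas we rescale the bias only in the analysis. For classical bandits, simultaneous minimax and asymptotic optimality was obtained in \cite{menard}. Our lower bounds use the changes of measure of \cite{auer,garivier}.

The closest work is \cite{gudwani}, and we know of no later bound for its model. It also states an $\Omega(K\log T)$ lower bound. That statement contains the term $(p_{k^*}q_{k^*}-p_{\min}q_{\min})T$, which, when positive, is incompatible with sublinear regret. We therefore prove our lower bounds independently.

\section{Problem Setup}
\subsection{System Model}
There are $K\ge2$ sources, and $d\in(0,1)$ is known. In slot $t$ the scheduler picks a source $k(t)$. The outcome is \emph{good} (delivered and accurate), \emph{lost}, or \emph{bad} (delivered and inaccurate). Given $k(t)=k$, it is independent of the past and has law
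\[
\nu_k=(g_k,f_k,b_k)=\big(p_kq_k,\;1-p_k,\;p_k(1-q_k)\big).
\]
The scheduler observes the outcome, as in the algorithms of \cite{gudwani}. An \emph{instance} has all $p_k,q_k\in(0,1)$. A \emph{family} is any finite nonempty list of laws on the three outcomes, with zero entries allowed.

For a law $\nu=(g,f,b)$, put
\[
m_\nu(w)=g+fw,\qquad P_\nu\psi(x)=g\psi(1)+f\psi(dx)+b\psi(0),
\]
and write $m_k,P_k$ when $\nu=\nu_k$. The total variation distance $\|\nu-\nu'\|$ equals the largest difference of entries, and it bounds $|m_\nu(w)-m_{\nu'}(w)|$ for $w\in[0,1]$. We write $\KL$ for relative entropy and $C$ for absolute constants.

\subsection{Performance Metric}
The reward starts at $r(1)=0$. The next reward $r(t+1)$ is $1$, $d\,r(t)$ or $0$ according as the outcome of slot $t$ is good, lost or bad. So $r(t)$ is an observed state in the compact set $\X=\{0\}\cup\{d^j:j\ge0\}$. Let $\rho^*$ be the largest long-run average reward of any policy, and let $\theta=\rho^*-\mu^*\ge0$.

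\begin{defn}[Static and dynamic regret]
\[
\R(T)=T\mu^*-\sum_{t=1}^T\E[r(t)],\qquad
\R^*(T)=T\rho^*-\sum_{t=1}^T\E[r(t)]=\R(T)+\theta T .
\]
\end{defn}
The static regret $\R$ is the regret studied in \cite{gudwani}.

\subsection{Goal}
For each of the two regrets, we seek a policy that knows only $K$ and $d$ and is optimal both in the worst case and on individual instances.

\section{Main Results and Discussion}
All proofs are in the appendix.

\subsection{Characterization of Oracle Policy}
Let $\phi(w)=\max_km_k(w)$. Call a source \emph{dominant} if it maximizes both $m_k(0)=p_kq_k$ and $m_k(d)=p_kq_k+d(1-p_k)$. For two laws, let $\kappa(\nu,\nu')$ be the smallest of their six entries, and define
\[
\Gamma(\nu,\nu')=\kappa(\nu,\nu')\max_{y\in\{0,1\}}\big[m_\nu(dy)-m_{\nu'}(dy)\big].
\]

\begin{thm}\label{th:oracle}
(a) For every family there is a unique pair of a number $\lambda>0$ and a convex nondecreasing function $u$ on $[0,1]$ such that $u(0)=0$, $u(1)=1$ and
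\begin{equation}\label{eq:u}
u(x)=\lambda x+\phi(u(dx))-\phi(0).
\end{equation}
Put $S=1/\lambda$, $w(x)=u(dx)$ and $\delta_k(x)=S[\phi(w(x))-m_k(w(x))]\in[0,S]$. Then
\[
\rho^*=S\max_kg_k\le1,\qquad 1\le S\le\frac1{1-d(1-p_{\min})}\le H,
\]
and every policy satisfies
\begin{equation}\label{eq:gaps}
0\le\R^*(T)-\E\sum_{t=1}^T\delta_{k(t)}(r(t))\le S .
\end{equation}
(b) In every instance, $\rho^*-\mu_k\ge\Gamma(\nu_j,\nu_k)$ for all $j,k$. Moreover, $\theta=0$ if and only if some source is dominant. In that case $k^*$ is dominant, $u(x)=x$ and $S=1/(1-df_{k^*})$.
\end{thm}

We call $k$ \emph{optimal in state $x$} if $\delta_k(x)=0$. By \eqref{eq:gaps}, scheduling such a source in every slot earns $\rho^*$. Since $w(x)\le x$, the function $\delta_k(\cdot)$ is continuous on $\X$. Its minimum
\[
\delta_k=\min_{x\in\X}\delta_k(x)
\]
is the lowest price at which source $k$ can be sampled.

\begin{remark}
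None of the three main simulation instances of \cite{gudwani} ($K=4,5,7$) has a dominant source. In each, source $1$ is the only maximizer of $m_k(d)$, and it does not maximize $p_kq_k$.
\end{remark}

\subsection{Scheduling Policies}
Our policies keep a list of outcomes for each source. The \emph{level} of a nonempty list is the largest power of two $n$ not exceeding its length. Let $\bar g,\bar b$ be the frequencies of good and bad outcomes among its first $n$ entries. Given a radius $\epsilon_n>0$, the \emph{optimistic law} $\tilde\nu$ is
\begin{equation}\label{eq:opt}
\tilde g=\min\{1,(\sqrt{\bar g}+\epsilon_n)^2\},\qquad
\tilde b=\min\{1-\tilde g,(\sqrt{\bar b}-\epsilon_n)_+^2\},\qquad
\tilde f=1-\tilde g-\tilde b .
\end{equation}

\subsubsection{The subroutine $\mathrm{Plan}(A,L)$}
Its inputs are a set $A$ of sources, a length $L$, and initial lists. It uses
\[
M=L/K,\qquad \epsilon_n^2=\frac1M+\frac2n\Big(\ln\frac Mn\Big)_+ .
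\]
It first schedules once each source of $A$ whose list is empty. After that it schedules a source that is optimal in the current state for the family $(\tilde\nu_k)_{k\in A}$. Every outcome is appended to the list of the scheduled source.

\subsubsection{Probe-then-Plan (PTP) Policy}
Time is divided into epochs $i=1,2,\dots$ of $2^i$ slots. In epoch $i$ we use
\[
\ell_i=\ln\big(K2^i(i^2+1)^4\big),\qquad \sigma_i=i^{-1/8}\ln(6Ki),\qquad \eta_i=8H^2\sigma_i .
\]
Some slots are declared \emph{probes} before their outcome is seen. Let $N_k$ count the probes of source $k$ in all epochs so far, and let $\hat\nu_k$ be their empirical law. Hats denote quantities computed from the family $(\hat\nu_k)$. Let
\[
D_k=\{\nu:N_k\KL(\hat\nu_k,\nu)\le\ell_i\}.
\]
There is one version of the policy for each benchmark. Each specifies a default source, a target state $y_k$ for each source, and a test by which a source is \emph{cleared}.

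\emph{PTP-D (dynamic).} The default source is empirically optimal in the current state. The target $y_k$ minimizes $\hat\delta_k(y)$ over $\X_i=\{0\}\cup\{y\in\X:y\ge1/i\}$. Source $k$ is cleared if
\[
m_\nu(\hat w(x))\le\hat\phi(\hat w(x))-\eta_i\quad\text{for all }\nu\in D_k,\ x\in\X .
\]

\emph{PTP-S (static).} The default source is a maximizer $\hat k$ of $\hat\mu_k$. The target $y_k$ minimizes $\hat m_{\hat k}(dy)-\hat m_k(dy)$ over $y\in\{0,1\}$. Source $k$ is cleared if
\[
k\ne\hat k,\qquad \hat\theta\le\eta_i/2,\qquad \Gamma(\hat\nu_{\hat k},\nu)\ge2\eta_i\ \text{ for all }\nu\in D_k .
\]

These objects are recomputed at the start of each epoch and after each probe. A source is \emph{open} if $N_k<i^2$ and it is not currently cleared. Epoch $i$ has two phases.
\begin{enumerate}
\item \emph{Probe phase.} In each slot apply the first rule that fits.
\begin{enumerate}
\item If some $N_k<\sqrt i$, probe that source. This is a \emph{forced} probe.
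\item If no source is open, the phase \emph{finishes}.
\item If $r(t)=y_k$ for an open source $k$, probe one such source.
\item Schedule the default source. This is not a probe.
\end{enumerate}
If the phase has not finished after $\lfloor2^{i/2}\rfloor$ slots, stop it and regard no source as cleared.
\item \emph{Second phase.} PTP-D runs $\mathrm{Plan}(A,2^i)$, where $A$ is the set of sources not cleared. (An empirically optimal source is never cleared, so $A\neq\emptyset$.) PTP-S \emph{commits} to $\hat k$ if all other sources are cleared, and otherwise runs $\mathrm{Plan}(\{1,\dots,K\},2^i)$. The initial lists are the probe outcomes. Entries added by Plan are discarded when the epoch ends.
\end{enumerate}

\subsubsection{Root-UCB Policy}
This policy knows $T$, records every outcome, and uses $\epsilon_n^2=2\ln(2T)/n$ in \eqref{eq:opt}. After trying each source once, it schedules the source with the largest $\tilde\mu_k=\tilde g_k/(1-d\tilde f_k)$, breaking ties by index.

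\subsection{Analytical Results}
Call an instance \emph{regular} if exactly one source maximizes $p_kq_k$. Define
\[
c^*=\sum_{k:\,\delta_k>0}\frac{\delta_k}{I_k},\qquad
I_k=\inf\big\{\KL(\nu_k,\nu):m_\nu(w(x))>\phi(w(x))\text{ for some }x\in\X\big\}.
\]
When $k^*$ is dominant and $\Delta>0$, define also
\[
c^\circ=\sum_{k\ne k^*}\frac{\delta_k}{J_k},\qquad
J_k=\inf\big\{\KL(\nu_k,\nu):m_\nu(0)>m_{k^*}(0)\text{ and }m_\nu(d)>m_{k^*}(d)\big\}.
\]
In this case $\delta_k=\min_{y\in\{0,1\}}[m_{k^*}(dy)-m_k(dy)]/(1-df_{k^*})$. The denominators in both sums are finite, and they are positive by Pinsker's inequality. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Summary of the guarantees}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Policy} & \textbf{Inputs besides $K,d$} & \textbf{Fixed instance} & \textbf{Worst case}\\ \hline\hline
ETC \cite{gudwani} & $T,\Delta,p_{k^*}$ & $\R=O(\ln T)$, coefficient $\ge4K\mu^*H^2/\Delta^2$ & -- \\ \hline
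Root-UCB & $T$ & $\R\le CH\ln(2T)\sum_{k\ne k^*}1/\Delta_k$ & -- \\ \hline
PTP-S & none & $\R=(c^\circ+o(1))\ln T$, or $\R\sim-\theta T$ if $\theta>0$ & $\R\le C\sqrt{KST}$\\ \hline
PTP-D & none & $\R^*=(c^*+o(1))\ln T$ & $\R^*\le C\sqrt{KST}$\\ \hline
\end{tabular}
\end{table}

\begin{thm}[Worst-case performance of PTP]\label{th:minimax}
For every instance and every $T\ge1$, the dynamic regret of PTP-D and the static regret of PTP-S are at most
\[
C\sqrt{KST}\le C\sqrt{\frac{KT}{1-d(1-p_{\min})}} .
\]
In particular, PTP-D satisfies $\R(T)\le-\theta T+C\sqrt{KST}$.
\end{thm}

\begin{thm}[Asymptotic performance of PTP]\label{th:asym}
(a) On every regular instance, PTP-D satisfies $\limsup_T\R^*(T)/\ln T\le c^*$. If $c^*=0$, its dynamic regret is bounded.

(b) On every instance with a dominant source and $\Delta>0$, PTP-S satisfies $\limsup_T\R(T)/\ln T\le c^\circ$. On every instance without a dominant source, it satisfies $\R(T)/T\to-\theta<0$.
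\end{thm}

\noindent\emph{Proof Outline for Theorems \ref{th:minimax} and \ref{th:asym}:}
The bias function of the optimistic family can have a span much larger than $S$. Since rewards are nonnegative, we may scale it down to span $S$ and keep the one Bellman inequality we need. A transmission then costs about $\sqrt S$ times the estimation error of the scheduled source, measured on square roots of probabilities. Summing these errors gives Theorem~\ref{th:minimax}. On a fixed instance, the second phase eventually makes only optimal choices, with very high probability. The regret then comes from about $\ln T/I_k$ or $\ln T/J_k$ probes of source $k$, each at a price close to $\delta_k$.

\begin{thm}[Performance of Root-UCB]\label{th:ucb}
If $\Delta>0$, then for every $T\ge1$ Root-UCB satisfies
$\R(T)\le CH\ln(2T)\sum_{k\ne k^*}1/\Delta_k$.
\end{thm}

By \eqref{eq:gaps}, no policy has $\R(T)<-\theta T$. The next theorem shows that the worst-case rate and the two logarithmic coefficients are also optimal.

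\begin{thm}[Lower bounds]\label{th:lower}
(a) For every policy, $T\ge1$ and $p\in(0,1)$, there is an instance with $p_{\min}\ge p$ on which
\[
\R^*(T)=\R(T)\ge\frac1{64}\min\Big\{T,\sqrt{\frac{KT}{1-d(1-p)}}\Big\}.
\]
(b) Let $\gamma\in(0,1)$. If a policy has $\R^*(T)=O(T^\gamma)$ on every regular instance, then $\liminf_T\R^*(T)/\ln T\ge(1-\gamma)c^*$ on each of them.

(c) If a policy has $\R(T)=O(T^\gamma)$ on every instance with a dominant source and $\Delta>0$, then $\liminf_T\R(T)/\ln T\ge(1-\gamma)c^\circ$ on each of them.
\end{thm}

PTP-D satisfies the hypothesis of (b), and PTP-S that of (c), for every $\gamma$. Hence the upper limits in Theorem~\ref{th:asym} are limits, equal to $c^*$ and $c^\circ$.

\begin{remark}[Comparison with ETC]
Let $k^*$ be dominant and put $a_k=m_{k^*}(d\mu^*)-m_k(d\mu^*)=(1-df_k)\Delta_k$. Then $\delta_k\le Ha_k$. Every law in the definition of $J_k$ has $m_\nu(d\mu^*)>m_{k^*}(d\mu^*)$, so Pinsker's inequality gives $J_k\ge2a_k^2$. Therefore
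\[
c^\circ\le\frac{H^2}2\sum_{k\ne k^*}\frac1{\Delta_k}\le\frac{\Delta}{8\mu^*}\cdot\frac{4K\mu^*H^2}{\Delta^2}.
\]
\end{remark}

\begin{remark}[Two versions are needed]
With a dominant source the two regrets coincide, but $c^*$ can exceed $c^\circ$. A policy that is good for $\R^*$ must rule out that $k$ beats $k^*$ in \emph{some} state. A policy that is good for $\R$ need only rule out that $k$ beats $k^*$ in \emph{every} state. For example, let $g_k\uparrow g_{k^*}$ with $f_k<f_{k^*}$ fixed. Then $I_k=O(\delta_k^2)$, so $c^*\to\infty$ while $c^\circ$ stays bounded.
\end{remark}

\section{Conclusions}
We have determined the minimax regret and the optimal logarithmic coefficient for scheduling under accuracy and freshness, against both the best fixed source and the best adaptive schedule. The dynamic coefficient remains open when several sources tie for the largest $p_kq_k$, although Theorem~\ref{th:minimax} covers those instances. The tolerances of PTP were chosen to keep the proofs short, so the limits in Theorem~\ref{th:asym} may be approached very slowly. Theorems~\ref{th:minimax} and~\ref{th:ucb} hold at every horizon.

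\section{Appendix}
We repeatedly use the fact that, for every policy and bounded function $\psi$,
\begin{equation}\label{eq:tel}
\E\sum_{t=1}^T\big[P_{k(t)}\psi(r(t))-\psi(r(t))\big]=\E\,\psi(r(T+1))-\psi(r(1)).
\end{equation}

\subsection{Proof of Theorem \ref{th:oracle}}
\begin{proof}
(a) Let $\chi=\phi-\phi(0)$ and $f_{\max}=\max_kf_k=1-p_{\min}$. On $[0,\infty)$, the function $\chi$ is convex, nondecreasing and $f_{\max}$-Lipschitz, with $\chi(0)=0$. Consider the nonnegative functions $v$ on $[0,1]$ with $v(0)=0$ and finite norm $\sup_{x>0}|v(x)|/x$. For $\lambda\ge0$, the map sending $v$ to $x\mapsto\lambda x+\chi(v(dx))$ is a $df_{\max}$-contraction of this complete space. Let $u_\lambda$ be its fixed point. Induction along the iterates started at $0$ shows that $u_\lambda$ is convex and nondecreasing, and that for $\lambda<\lambda'$,
\begin{equation}\label{eq:mono}
(\lambda'-\lambda)x\le u_{\lambda'}(x)-u_\lambda(x)\le\frac{(\lambda'-\lambda)x}{1-df_{\max}} .
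\end{equation}
Since $u_0=0$, exactly one $\lambda$ has $u_\lambda(1)=1$, and it lies in $[1-df_{\max},1]$. Any $u$ as in the statement satisfies $u(x)\le x$ by convexity, so it belongs to this space. This proves existence, uniqueness and the bounds on $S$.

Let $h=Su$ and $\rho=S\phi(0)$. Equation \eqref{eq:u} gives the Bellman equation
\begin{equation}\label{eq:bell}
x+P_kh(x)-h(x)=\rho-\delta_k(x).
\end{equation}
By \eqref{eq:tel},
\[
T\rho-\sum_{t=1}^T\E[r(t)]=\E\sum_{t=1}^T\delta_{k(t)}(r(t))+\E\,h(r(T+1)).
\]
We have $0\le h\le S$, and every state has a source with zero gap. Hence $\rho=\rho^*$ and \eqref{eq:gaps} holds. Finally, $\rho^*\le1$ because $r(t)\le1$.

(b) Let $h_k(x)=x/(1-df_k)$. Direct substitution gives
\begin{equation}\label{eq:static}
x+P_jh_k(x)-h_k(x)=\mu_k+\frac{m_j(dx)-m_k(dx)}{1-df_k}.
\end{equation}
The claimed inequality is trivial if $\Gamma(\nu_j,\nu_k)\le0$. Otherwise let $y$ attain the maximum in $\Gamma$, and use source $j$ in state $y$ and source $k$ elsewhere. Each slot after the first is in state $y$ with probability at least $\kappa(\nu_j,\nu_k)$. By \eqref{eq:tel} and \eqref{eq:static}, this policy earns at least $\mu_k+\Gamma(\nu_j,\nu_k)$.

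Thus $\theta=0$ forces $k^*$ to be dominant. Conversely, if $k$ is dominant, then $\phi=m_k$ on $[0,d]$. So $u(x)=x$ and $\lambda=1-df_k$ solve \eqref{eq:u}, and $\rho^*=\mu_k$.
\end{proof}

We also need the stability of this solution.

\begin{lemma}\label{lem:stab}
Consider two families, the second marked by primes.

(a) If $|\phi(w'(x))-\phi'(w'(x))|\le\epsilon$ for all $x\in\X$, then $|w-w'|\le6H^2\sqrt\epsilon$ on $\X$.

(b) If the families have the same size and $\|\nu_k-\nu_k'\|\le\epsilon$ for all $k$, then (a) applies, $|\mu_k-\mu_k'|\le H\epsilon$ and $|\theta-\theta'|\le2H\epsilon$.
\end{lemma}
\begin{proof}
(a) At the point $w'(x)\le x$, both $\chi$ and $\chi'$ take values in $[0,x]$, and they differ by at most $2\epsilon$. So they differ by at most $\sqrt{2\epsilon x}$. Let $v=u_{\lambda'}$ be the fixed point for the first family with parameter $\lambda'$. Then
\[
|v(x)-u'(x)|\le|v(dx)-u'(dx)|+\sqrt{2\epsilon x}\qquad(x\in\X).
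\]
Iterating gives $|v-u'|\le\sqrt{2\epsilon}/(1-\sqrt d)\le3H\sqrt\epsilon$ on $\X$. Since $u'(1)=u_\lambda(1)$, the left inequality in \eqref{eq:mono} yields $|\lambda-\lambda'|\le3H\sqrt\epsilon$. The right inequality then yields $|u-v|\le3H^2\sqrt\epsilon$.

(b) We have $|\phi-\phi'|\le\epsilon$ on $[0,1]$. By \eqref{eq:bell}, $x+P_k'h(x)-h(x)\le\rho^*+H\epsilon$ for all $k,x$. So by \eqref{eq:tel} the optimal average reward of the second family is at most $\rho^*+H\epsilon$. The reverse bound follows by symmetry. Applying this to one-source families bounds $|\mu_k-\mu_k'|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}
Whether an outcome enters a list is decided before it is seen. Hence the probe outcomes of source $k$ form an i.i.d.\ sequence with law $\nu_k$, and so does its list in any fixed epoch. We extend each sequence indefinitely by independent draws.

Let $z_{k,n}$ be the larger of $|\sqrt{\bar g}-\sqrt{g_k}|$ and $|\sqrt{\bar b}-\sqrt{b_k}|$, computed from the first $n$ entries of the list. The relative entropy of Bernoulli laws with means $a,a'$ is at least $(\sqrt a-\sqrt{a'})^2$. So the Chernoff bound gives
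\begin{equation}\label{eq:conc}
\Prob(z_{k,n}>z)\le4e^{-nz^2}.
\end{equation}
Tildes denote quantities of an optimistic family.

\begin{lemma}\label{lem:step}
Let $\tilde\nu_k$ be given by \eqref{eq:opt} with radius $\epsilon$ and deviation $z=z_{k,n}$. Suppose $k$ is optimal in state $x$ for a family containing $\tilde\nu_k$. Let $0<s\le\tilde S$ and $\psi=s\tilde u$. Then $s\min\{1,\epsilon^2\}\le1$ and
\[
(\tilde P_k-P_k)\psi(x)\le5\sqrt s\,(\epsilon+z)^2/\epsilon .
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and put $\xi=\epsilon+z$. We have $\tilde gs\le\tilde\rho^*\le1$ and $\tilde g\ge\min\{1,\epsilon^2\}$, which gives the first claim. Since $\sqrt{\tilde g}-\sqrt g\le\xi$,
\[
(\tilde g-g)_+\,s\le2\xi\sqrt{\tilde g}\,s\le2\xi\sqrt s .
\]
If $\tilde f=0$, then $(\tilde P-P)\psi(x)\le(\tilde g-g)s$, and we are done because $\xi\le\xi^2/\epsilon$.

If $\tilde f>0$, neither truncation in \eqref{eq:opt} is active. Thus $\tilde g\ge\epsilon^2$, which gives $s\le\sqrt s/\epsilon$, and $\sqrt b\le\sqrt{\tilde b}+\xi$. By monotonicity of $\tilde h$ and \eqref{eq:bell},
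\[
\tilde h(dx)\le\tilde h(x)=x+\tilde g\tilde S-\tilde\rho^*+\tilde f\,\tilde h(dx)\le1+\tilde f\,\tilde h(dx).
\]
Hence $\tilde b\,\psi(dx)\le1$. As $\psi(dx)\le s$, it follows that $\sqrt{\tilde b}\,\psi(dx)\le\sqrt s$. Therefore
\begin{align*}
(\tilde P-P)\psi(x)&=(\tilde g-g)(s-\psi(dx))+(b-\tilde b)\psi(dx)\\
&\le2\xi\sqrt s+\big(2\xi\sqrt{\tilde b}+\xi^2\big)\psi(dx)
\le\sqrt s\,(4\xi+\xi^2/\epsilon)\le5\sqrt s\,\xi^2/\epsilon.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:plan}
Fix an epoch $i$ and let $L=2^i$. Let $B$ be an event, determined at the end of the probe phase, on which Plan is called with a set $A$ containing every source with $\delta_k=0$. Summing over the slots $t\le T$ of that call,
\[
\E\Big[\mathbf 1_B\sum_t(\rho^*-r(t))\Big]\le C\sqrt{KSL}.
\]
\end{lemma}
\begin{proof}
If $L<KS$, the trivial bound $L$ suffices. So assume $M\ge S\ge1$. The initial transmissions cost at most $K\le\sqrt{KL}$.

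Below, $n$ ranges over powers of two. Since $y-2\ln y\ge1$ on $(0,1]$, we have $n\epsilon_n^2\ge\max\{1,n/M\}$. Put
\[
W_{k,n}=(z_{k,n}^2-\epsilon_n^2)_+,\qquad Z_k=\Big(\sum_nW_{k,n}\Big)^{1/2}.
\]
Integrating \eqref{eq:conc} gives
\begin{equation}\label{eq:mom}
\E W_{k,n}\le\frac4ne^{-n\epsilon_n^2},\qquad
\E Z_k^2\le\sum_{n\le M}\frac{4n}{M^2}+\sum_{n>M}\frac4n\le\frac{16}M .
\end{equation}
Since $z_{k,n}\le\epsilon_n+Z_k$, at every level
\begin{equation}\label{eq:under}
g_k-\tilde g_k\le2\sqrt{g_k}\,Z_k,\qquad \tilde b_k-b_k\le2\sqrt{b_k}\,Z_k+Z_k^2 .
\end{equation}

Consider a slot with state $x$ and scheduled source $k$. Let $s=\min\{S,\tilde S\}$, $\psi=s\tilde u$ and $\tilde g_{\max}=\max_{j\in A}\tilde g_j$. Multiply the optimistic Bellman equation by $s/\tilde S\le1$. As $x\ge0$, this gives $x+\tilde P_k\psi(x)-\psi(x)\ge s\tilde g_{\max}$. Hence
\[
\rho^*-x\le\underbrace{\rho^*-s\tilde g_{\max}}_{\text{(I)}}
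+\underbrace{(\tilde P_k-P_k)\psi(x)}_{\text{(II)}}
+\underbrace{P_k\psi(x)-\psi(x)}_{\text{(III)}} .
\]

\emph{Term (I).} Fix a deterministic rule $a(y)$ that picks an optimal source of the true instance in each state $y$. On $B$ its values lie in $A$. Its chain enters $0$ from every state with probability at least $\min_kb_k>0$, so it has a stationary law $\pi$. By \eqref{eq:bell}, $\sum_y\pi(y)y=\rho^*$. Recall that $g_j\le1/S$ for every $j$. Balancing the flows into and out of state $0$ gives
\begin{equation}\label{eq:flow}
\sum_{y>0}\pi(y)b_{a(y)}=\pi(0)g_{a(0)}\le1/S .
\end{equation}
Put $Y=(\sum_y\pi(y)Z_{a(y)}^2)^{1/2}$. Since $\pi$ and $a$ are not random, $\E Y^2\le16/M$.

If $\tilde S>S$, then \eqref{eq:under} gives $\text{(I)}=S(g_{a(0)}-\tilde g_{\max})\le2\sqrt S\,Z_{a(0)}$.

If $\tilde S\le S$, then $\text{(I)}=\rho^*-\tilde\rho^*$. Average the inequality $\tilde\rho^*\ge y+\tilde P_{a(y)}\tilde h(y)-\tilde h(y)$ under $\pi$. Writing $a$ for $a(y)$, we obtain
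\begin{align*}
\text{(I)}&\le\sum_y\pi(y)(P_a-\tilde P_a)\tilde h(y)\\
&=\sum_y\pi(y)\big[(g_a-\tilde g_a)(\tilde S-\tilde h(dy))+(\tilde b_a-b_a)\tilde h(dy)\big]\\
&\le2\sqrt S\,Y+2S\sum_{y>0}\pi(y)\sqrt{b_a}\,Z_a+SY^2
\;\le\;4\sqrt S\,Y+SY^2 .
\end{align*}
The last line uses \eqref{eq:under}, $\tilde h(0)=0$, the Cauchy--Schwarz inequality and \eqref{eq:flow}. Adding the bounds for the two cases, (I) contributes in expectation at most
\[
L\big(24\sqrt{S/M}+16S/M\big)\le40\sqrt{KSL}.
\]

\emph{Term (II).} If $k$ has level $n$, Lemma~\ref{lem:step} gives $\text{(II)}\le\sqrt S\,(20\epsilon_n+10W_{k,n}/\epsilon_n)$. Each pair $(k,n)$ is scheduled in at most $n$ slots. The radii therefore sum to at most
\[
\frac L{\sqrt M}+K\sum_{n\le M}\sqrt{2n\ln(M/n)}\le C\sqrt{KL}.
\]
By \eqref{eq:mom} and $n\epsilon_n^2\ge\max\{1,n/M\}$,
\[
\sum_{k,n}\frac{n\,\E W_{k,n}}{\epsilon_n}\le4K\sum_n\sqrt n\,e^{-n/M}\le C\sqrt{KL}.
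\]

\emph{Term (III).} Both $B$ and $\psi$ are determined before the outcome of the slot. So in expectation we may replace (III) by $\psi(r(t+1))-\psi(r(t))$. Over a stretch of slots in which no level changes, these differences sum to at most $s$. Suppose a stretch ends because the scheduled source moves from level $n$ to $2n$. Lemma~\ref{lem:step} and $\epsilon_n^2\ge1/n$ give $s\le n$, so $s\le\sqrt{Sn}$. The last stretch contributes at most $S\le\sqrt{KSL}$. The final list lengths $L_k$ sum to at most $2L$, so the other stretches contribute at most
\[
\sum_k\sum_{n\le L_k}\sqrt{Sn}\le C\sum_k\sqrt{SL_k}\le C\sqrt{KSL}.\qedhere
\]
\end{proof}

We turn to the probe phase. Let $\hat\nu_{k,n}$ be the empirical law of the first $n$ probes of source $k$, where $n$ is now any positive integer. Define the events
\begin{align*}
E_i&=\{n\,\KL(\hat\nu_{k,n},\nu_k)\le\ell_i\text{ for all $k$ and }n\le i^2\},\\
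F_i&=\{\|\hat\nu_{k,n}-\nu_k\|\le\sigma_i\text{ for all $k$ and }\sqrt i\le n\le i^2\}.
\end{align*}
There are at most $(n+1)^2$ empirical laws of $n$ outcomes, and each such law $\nu$ has probability at most $e^{-n\KL(\nu,\nu_k)}$. This and Hoeffding's inequality give
\begin{equation}\label{eq:events}
\Prob(E_i^c)\le\frac{2^{-i}}{i^2+1},\qquad
\Prob(F_i^c)\le6Ki^2e^{-2\sqrt i\sigma_i^2}\le e^{-i^{1/4}}\le\eta_i .
\end{equation}
In epoch $i$ we always have $N_k\le i^2$, so $\nu_k\in D_k$ on $E_i$. If the phase finishes, every source that is not cleared has $N_k=i^2$. As $\ell_i\le5i+\ln K$, Pinsker's inequality shows that such a source satisfies
\begin{equation}\label{eq:sat}
\|\hat\nu_k-\nu\|\le\sigma_i^2\quad\text{for all }\nu\in D_k .
\end{equation}

\begin{lemma}\label{lem:test}
Suppose $E_i$ holds and the probe phase finishes with source $k$ cleared. Under PTP-D, $\delta_k>0$. Under PTP-S, $\Gamma(\nu_{\hat k},\nu_k)>\eta_i$.
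\end{lemma}
\begin{proof}
Either test can pass only if $\eta_i\le1$, so $\sigma_i\le1$. Under PTP-S, the source $\hat k$ is not cleared, and $\Gamma$ is $2$-Lipschitz in its first argument. By \eqref{eq:sat}, $\Gamma(\nu_{\hat k},\nu_k)\ge2\eta_i-2\sigma_i^2>\eta_i$.

Under PTP-D, fix $x\in\X$ and let $j$ attain $\hat\phi(\hat w(x))$. Then $j$ is not cleared. Every cleared source $l$ has $m_l(\hat w(x))\le\hat\phi(\hat w(x))-\eta_i$, and every other source obeys \eqref{eq:sat}. Hence $|\phi(\hat w(x))-\hat\phi(\hat w(x))|\le\sigma_i^2$. This holds for all $x$, so Lemma~\ref{lem:stab} gives $|w-\hat w|\le6H^2\sigma_i$. Since $m_j-m_k$ is $1$-Lipschitz,
\[
\delta_k(x)/S\ge m_j(w(x))-m_k(w(x))\ge\eta_i-\sigma_i^2-6H^2\sigma_i\ge H^2\sigma_i>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
An epoch that starts by time $T$ has $2^i\le T+1$. It is therefore enough to bound the regret of each epoch by $C\sqrt{KSL}$, where $L=2^i$. Let $L'\le L$ be the number of its slots up to time $T$. The probe phase costs at most $\sqrt L$.

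For PTP-D, let $B$ be the event that $A$ contains every source with $\delta_k=0$. By Lemma~\ref{lem:test}, $E_i\subseteq B$. Lemma~\ref{lem:plan} handles $B$, and its complement costs at most $L\,\Prob(E_i^c)\le1$.

For PTP-S, Lemma~\ref{lem:plan} bounds the dynamic regret, and hence the static regret, on the event that the policy does not commit. We treat commitment in two cases.

\emph{Case $\theta>\eta_i$.} On $F_i$, Lemma~\ref{lem:stab} gives $\hat\theta\ge\theta-2H\sigma_i>\eta_i/2$ whenever the test is applied, so the policy does not commit. The dynamic regret of the epoch is thus at most
\begin{equation}\label{eq:nondom}
C\sqrt{KSL}+L'\,\Prob(F_i^c).
\end{equation}
The static regret is smaller by $\theta L'$, which absorbs the last term by \eqref{eq:events}.

\emph{Case $\theta\le\eta_i$.} Call a commitment sound if $\Gamma(\nu_{\hat k},\nu_k)>\eta_i$ for all $k\ne\hat k$. By Lemma~\ref{lem:test}, unsound commitments cost at most $L\,\Prob(E_i^c)\le1$. For a sound one, Theorem~\ref{th:oracle}(b) gives $\mu_k<\rho^*-\eta_i\le\mu^*$ for all $k\ne\hat k$. Hence $\hat k=k^*$. Also $g_{\hat k}>\eta_i$, since $\Gamma\le\kappa$. By \eqref{eq:tel} and \eqref{eq:static}, the conditional static regret of the commitment is at most
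\[
h_{\hat k}(1)\le1/g_{\hat k}\le1/\eta_i\le\sqrt L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:asym}}
\begin{proof}
If there is no dominant source, then $\theta>\eta_i$ for large $i$. For PTP-S, \eqref{eq:nondom} and \eqref{eq:events} then give $\R^*(T)=o(T)$, which is the last claim.

We prove the other claims together. For PTP-D the instance is regular. For PTP-S it has a dominant source and $\Delta>0$, so $\R=\R^*$. By \eqref{eq:gaps} it suffices to bound the expected sum of the \emph{costs} $\delta_{k(t)}(r(t))$ over the epochs $i\le i_T=\lfloor\log_2(T+1)\rfloor$. Any fixed number of initial epochs costs $O(1)$, so we take $i$ large. All $o(1)$ terms below are deterministic and may depend on the instance.

\emph{Step 1: In a regular instance, the positive costs are bounded away from zero.}
Let $k_0$ be the maximizer of $g_k$. For $k\ne k_0$ we have $\delta_k(x)\to\delta_k(0)>0$ as $x\to0$. Consequently $\delta_{k_0}(x)=0$ for small $x$. Only finitely many other states remain. Thus, under PTP-D, a cost that is $o(1)$ is zero for large $i$.

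\emph{Step 2: The probe phase is short.}
Let $\kappa_0>0$ be the smallest entry of the laws $\nu_k$, and let $j_i=1+\lfloor\log_{1/d}i\rfloor$. Each target lies in $\X_i$, so it is reached from any state by a prescribed string of at most $j_i$ outcomes. This string has probability at least $\kappa_0^{j_i}$, whichever sources are used. Open sources and targets do not change between probes. So the wait for the next probe exceeds $j_i\lceil i^2\kappa_0^{-j_i}\rceil$ slots with probability at most $e^{-i^2}$. There are at most $Ki^2$ probes. Hence, for some constant $\beta$ and all large $i$, the phase finishes within $i^\beta<\lfloor2^{i/2}\rfloor$ slots, except with probability $Ki^2e^{-i^2}$.

Let $Q_i$ be the event that it does so, and that the lists of epoch $i$ satisfy $z_{k,n}\le i^{-1/4}$ at all levels $n\ge i^2/2$. By \eqref{eq:conc} and \eqref{eq:events},
\begin{equation}\label{eq:bad}
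\sum_i2^i\,\Prob\big((E_i\cap Q_i)^c\big)<\infty,\qquad\sum_ii^\beta\,\Prob(F_i^c)<\infty .
\end{equation}
Up to $O(1)$, we need therefore only count second phases on $E_i\cap Q_i$ and probe phases on $F_i$.

\emph{Step 3: On $E_i\cap Q_i$ the second phase costs nothing.}
Under PTP-D, Lemma~\ref{lem:test} shows that $\phi(w(x))$ is attained in $A$ for every $x$. Each source in $A$ has $i^2$ probes, so its level always exceeds $i^2/2$. Its radius and deviation are $o(1)$, and so is $\|\tilde\nu_k-\nu_k\|$. Thus $|\tilde\phi(w(x))-\phi(w(x))|=o(1)$ uniformly in $x$. By Lemma~\ref{lem:stab}, $|\tilde w-w|=o(1)$. Every choice of Plan therefore has cost $o(1)$, which is zero by Step~1.

Under PTP-S, Lemma~\ref{lem:test} and Theorem~\ref{th:oracle}(b) show that $k^*$ is not cleared. So both $k^*$ and $\hat k$ obey \eqref{eq:sat}, and $\Delta>0$ forces $\hat k=k^*$. The condition $\hat\theta\le\eta_i/2$ holds by definition if some source is cleared. If none is, it follows from \eqref{eq:sat}, Lemma~\ref{lem:stab} and $\theta=0$. For $k\ne k^*$ we have $\Gamma(\nu_{k^*},\nu_k)>0$, since $k^*$ is dominant and $\nu_k\ne\nu_{k^*}$. If such a $k$ were not cleared, it would obey \eqref{eq:sat}. It would then pass the test for large $i$, a contradiction. Hence the policy commits to $k^*$, at zero cost.

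\emph{Step 4: On $F_i$, default slots are free and unforced probes are cheap.}
Once the forced probes are done, all estimates are within $\sigma_i=o(1)$ of the truth. Under PTP-D, Lemma~\ref{lem:stab} shows that $\hat\delta_k(x)/\hat S$ is uniformly within $o(1)$ of $\delta_k(x)/S$. Also, $\X_i$ eventually contains a minimizer of each $\delta_k(\cdot)$. So an unforced probe of $k$ costs $\delta_k+o(1)$. By Step~1, it costs zero if $\delta_k=0$, and default slots cost zero.

Under PTP-S we have $\hat k=k^*$ and $w(x)=dx$. Default slots and probes of $k^*$ cost zero, and an unforced probe of $k\ne k^*$ costs $\delta_k+o(1)$.

\emph{Step 5: The number of costly probes.}
Fix $k$ with $\delta_k>0$ and $0<I<I_k$ for PTP-D. Fix $k\ne k^*$ and $0<I<J_k$ for PTP-S. We claim that for large $i$, source $k$ is cleared whenever all estimates are within $\sigma_i$ of the truth and $N_k\ge\ell_i/I$.

Suppose not. For PTP-S the conditions $k\ne\hat k$ and $\hat\theta\le\eta_i/2$ hold for large $i$. So in both versions there are, along a sequence $i\to\infty$, laws $\nu^{(i)}$ that violate the test and satisfy $\KL(\hat\nu_k,\nu^{(i)})\le I$. Pass to a subsequence with limit $\nu$. By lower semicontinuity, $\KL(\nu_k,\nu)\le I$. In particular, $\nu$ has positive entries.

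For PTP-D, compactness of $\X$ and the uniform convergence $\hat w\to w$ give a state $x$ with $m_\nu(w(x))\ge\phi(w(x))$. For PTP-S we get $\Gamma(\nu_{k^*},\nu)\le0$, so $m_\nu\ge m_{k^*}$ at both $0$ and $d$. The right sides of these inequalities are below $1$. Mixing $\nu$ with an arbitrarily small amount of $(1,0,0)$ therefore makes them strict. Since $\KL(\nu_k,\cdot)$ is continuous at $\nu$, we obtain $I_k\le I$ or $J_k\le I$, respectively. This contradiction proves the claim.

The counts $N_k$ are never reset. So over all large epochs $i\le i_T$ in which $F_i$ holds, source $k$ receives at most $\ell_{i_T}/I+1$ unforced probes. There are at most $K\lceil\sqrt{i_T}\rceil$ forced probes in total, and $\ell_{i_T}\sim\ln T$. Combining this with Steps 2--4, and letting $I$ increase to $I_k$ or $J_k$, gives the bounds $c^*$ and $c^\circ$.

Finally, if $c^*=0$, then every $\delta_k$ is zero and only the forced probes of PTP-D remain to be counted. On $E_{i-1}\cap Q_{i-1}$, Lemma~\ref{lem:test} shows that all sources end epoch $i-1$ with $(i-1)^2\ge\sqrt i$ probes. Epoch $i$ then has no forced probe. By \eqref{eq:bad}, the expected total number of forced probes is finite.
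\end{proof}

\subsection{Proof of Theorem \ref{th:ucb}}
\begin{proof}
Let $T_k$ be the number of slots up to $T$ in which source $k$ is scheduled. By \eqref{eq:static},
\[
\mu^*-x=\Delta_k+P_kh_k(x)-h_k(x).
\]
After the first $K$ slots, the scheduled source changes only when a level changes. So there are at most $K(2+\log_2T)$ runs of slots with the same source. Telescoping within each run gives
\[
\R(T)\le\sum_{k\ne k^*}\Delta_k\,\E T_k+HK(2+\log_2T).
\]
By \eqref{eq:conc}, with probability at least $1-K/T$ we have $z_{k,n}\le\epsilon_n$ for all $k$ and all levels $n\le T$. The complement contributes at most $K$ to the sum.

On this event $\tilde g_k\ge g_k$ and $\tilde b_k\le b_k$. The function $g/(1-d+d(g+b))$ increases in $g$ and decreases in $b$, so $\tilde\mu_{k^*}\ge\mu^*$. Next apply Lemma~\ref{lem:step} to the one-source family $(\tilde\nu_k)$ with $s=\tilde S\le H$. For all $x$ it gives
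\[
x+P_k\tilde h(x)-\tilde h(x)\ge\tilde\mu_k-20\sqrt H\epsilon_n .
\]
By \eqref{eq:tel}, $\mu_k\ge\tilde\mu_k-20\sqrt H\epsilon_n$. Thus $k\ne k^*$ is scheduled at level $n$ only if $\Delta_k\le20\sqrt H\epsilon_n$, and so $T_k\le1600H\ln(2T)/\Delta_k^2$. The theorem follows because $K\le2\sum_{k\ne k^*}1/\Delta_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Let $\Prob,\Prob'$ be the laws of the first $T$ slots in two instances that differ only in that $\nu_k$ is replaced by $\nu$. The chain rule and data processing (see \cite{garivier}) give, for every event $B$,
\begin{equation}\label{eq:change}
\E[T_k]\,\KL(\nu_k,\nu)=\KL(\Prob,\Prob')\ge\Prob(B)\ln\frac1{\Prob'(B)}-\ln2 .
\end{equation}

\begin{proof}
(a) Let $p'=\max\{p,1-d\}$ and $\epsilon=\frac18\min\{1,\sqrt{K/(p'T)}\}$. In the instance with all $p_k=p'$ and $q_k=1/2$, choose $j$ with $\E T_j\le T/K$. Form a second instance by raising $q_j$ to $1/2+\epsilon$. Then $\KL(\Prob,\Prob')\le4p'\epsilon^2T/K\le1/16$. By Pinsker's inequality,
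\[
\E'T_j\le T/K+T/4\le3T/4 .
\]
In the second instance $j$ is dominant, so $\R=\R^*$. Every other source has gap $p'\epsilon/(1-d+dp')\ge\epsilon/2$ in every state. By \eqref{eq:gaps} the regret is at least $T\epsilon/8$. The claim follows from $p'\le1-d(1-p)$.

(b) Fix $k$ with $\delta_k>0$, and a law $\nu$ with positive entries such that $m_\nu(w(y))>\phi(w(y))$ for some $y\in\X$. Replace $\nu_k$ by $\nu$. The condition on $\nu$ is open, so we may require the new instance to be regular without changing the infimum $I_k$.

In the new instance, any fixed state is reached by a fixed string of outcomes whose probability is bounded below under every policy. Splitting time into blocks shows that, for some $a>0$, this state is visited at least $2aT$ times with probability $1-e^{-\Omega(T)}$.

Use source $k$ in state $y$, and sources optimal for the old instance elsewhere. The latter differ from $k$, because $\delta_k>0$. With the old function $h$, the left side of \eqref{eq:bell} for this rule exceeds $\rho^*$ at $y$ and equals $\rho^*$ elsewhere. By \eqref{eq:tel}, the new optimal average reward exceeds $\rho^*$. It follows that, in the new instance, $k$ is the only optimal source in some state $y'$. Otherwise a rule that avoids $k$ would earn more than $\rho^*$ in both instances.

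Take the constant $a$ of state $y'$, and let $B=\{T_k\le aT\}$. In the new instance, on $B$, the policy makes at least $aT$ suboptimal choices in state $y'$, outside an event of probability $e^{-\Omega(T)}$. So \eqref{eq:gaps} gives $\Prob'(B)=O(T^{\gamma-1})$. In the old instance $\delta_k\E T_k\le\R^*(T)=O(T^\gamma)$, so $\Prob(B)\to1$. By \eqref{eq:change},
\[
\liminf_{T\to\infty}\frac{\E T_k}{\ln T}\ge\frac{1-\gamma}{\KL(\nu_k,\nu)} .
\]
Optimize over $\nu$ and use $\R^*(T)\ge\sum_k\delta_k\E T_k$.

(c) Fix $k$ with $\delta_k>0$, and a law $\nu$ with positive entries as in the definition of $J_k$. After $\nu_k$ is replaced by $\nu$, source $k$ is dominant and is the only optimal source in state $0$. It is also the only best fixed source, since $m_\nu(d\mu^*)>m_{k^*}(d\mu^*)=\mu^*$. So the hypothesis applies to both instances, and $\R=\R^*$ in both. The last paragraph of the proof of (b), with $y'=0$, now gives the bound with $J_k$ in place of $I_k$.
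\end{proof}

\end{document}
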